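\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
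\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Simultaneous limiting laws for the spiked eigenvalues of large-dimensional Fisher matrices with an arbitrary number of spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Fisher matrix formed from two samples of sizes $T$ and $n$ in dimension $p$. Existing central limit theorems for its spiked eigenvalues describe finitely many of them at a time and allow $o(n^{1/6})$ spikes in the population. We prove a joint Gaussian approximation, uniform over rectangles and with an explicit error bound, for a divergent number $k$ of spiked eigenvalues. The total number of spikes is unrestricted, the spikes may be bounded or unbounded, and their relative gaps may be almost as small as $N^{-1/2}$, where $N=\min(T,n)$. With $r>4$ moments, $k$ may be any power of $N$ below $N^{r/4-1}$. This exponent is optimal for $4<r<8$, and for $r>8$ the approximation can cover all $p$ eigenvalues at once. We also estimate the asymptotic variances and obtain simultaneous confidence intervals for the population spikes.
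\end{abstract}

\noindent{\bf Keywords:} Fisher matrix, High-dimensional central limit theorem, Random matrix theory, Simultaneous inference, Spiked population model.

\section{Introduction}

Many data sets have about as many variables as observations. Sample eigenvalues are then biased, and the fixed-dimension theory of multivariate analysis gives the wrong centers and variances for them. Random matrix theory supplies the corrections; see the monograph \cite{BS}.

A basic instance is the comparison of two covariance matrices $\Sigma_1$ and $\Sigma_2$. Up to a change of coordinates, their discrepancy is described by the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma_2^{-1}\Sigma_1$. Inference is based on the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ of the Fisher matrix $\mathbf F=\bS_2^{-1}\bS_1$. When $\Sigma_1=\Sigma_2$, their limiting distribution is the Wachter law \cite{Wachter}. When a fixed number $q$ of the $\lambda_i$ differ from one, as in Johnstone's spiked model \cite{Johnstone}, each spike beyond a threshold produces an outlier, whose fluctuations were found in \cite{DJO,WY}. General bulk spectra and unbounded spikes were treated in \cite{JHH,JHBL}, still for fixed $q$.

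We formulate the problem as follows. Let $\mathbf x_1,\dots,\mathbf x_T$ and $\mathbf z_1,\dots,\mathbf z_n$ be two independent i.i.d.\ samples in $\mathbb R^p$, with mean zero and positive definite covariance matrices $\Sigma_1$ and $\Sigma_2$. Put
\[
\bS_1=\frac1T\sum_{t=1}^T\mathbf x_t\mathbf x_t^\top,\qquad
\bS_2=\frac1n\sum_{t=1}^n\mathbf z_t\mathbf z_t^\top,\qquad N=\min(T,n).
\]
Given a set $I$ of $k$ indices of spikes, we seek the joint law of $(\hat\lambda_i)_{i\in I}$, where $k$ may diverge.

The closest work is that of Xie, Zeng and Zhu \cite{XZZ}, who let $q$ diverge. They prove a central limit theorem (CLT) for one spike, or one group of equal spikes, when $p,n,T$ are proportional. They require $q=o(n^{1/6})$, $\lambda_i/q^2\to\infty$, ratios of distinct spikes bounded away from one, and a condition on the sum of the spikes or of their reciprocals. For a single sample covariance matrix, CLTs are known for $o(n^{1/6})$ divergent spikes \cite{CHP}, for almost $n^{1/2}$ rapidly divergent spikes \cite{Diaconu}, and for $o(n^{1/5})$ general spikes, or $o(n^{1/3})$ with Gaussian data \cite{HZGZ}. Joint inference for a growing number of eigenvalues has been developed for functional data \cite{CLH}. We know of no such result for Fisher matrices.

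This paper makes three contributions.
\begin{enumerate}
\item Theorem~\ref{clt} approximates the joint law of $k$ spiked eigenvalues by an explicit Gaussian law, and $k=p$ is possible. No growth condition is placed on the number or the sizes of the spikes. The gaps may shrink, and the coordinates of the observations may be dependent. The case $k=1$ gives the CLT of \cite{XZZ} for entries with uniformly integrable fourth powers.
\item Theorem~\ref{sharp} shows that the resulting relation between $k$ and the number of moments has the optimal exponent.
\item Theorem~\ref{student} gives uniformly consistent variance estimators and simultaneous confidence intervals. Estimation of the variance was left open in \cite{XZZ}, even for one spike.
\end{enumerate}
Spikes that approach the phase transition are not covered, and we do not claim that the rate in our error bound is optimal.

The proofs in \cite{XZZ} expand a $q\times q$ determinant, and this restricts $q$. We instead start from the population matrix and insert the observations one at a time, with weights that make the inverse nearly a martingale. A $2\times2$ Riccati equation governs its size and stays finite for supercritical spikes. Each spiked eigenvalue then becomes a martingale, and all of these share one filtration. A martingale interpolation of this type was used by Cheng and Montanari \cite{CM} for positive definite resolvents; see \cite{vSW} for a continuous relative. Controlling eigenvalues through successive rank-one updates is the idea of the barrier method \cite{BSS,CT}. Our matrices are indefinite, and we need their fluctuations as well as their limits. The last step uses the smoothing method of Chernozhukov, Chetverikov and Kato \cite{CCK}.

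Section~\ref{main} states the results. Section~\ref{proofs} proves them from three lemmas, which are proved in Section~\ref{lemmas}.

\section{Main results}\label{main}

\subsection{Notations and assumptions}

The $\hat\lambda_j$ are unchanged when one invertible map is applied to both samples. We therefore take $\Sigma_1=\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ and $\Sigma_2=\bI$. If $\bS_2$ is singular, $\hat\lambda_j\in[0,\infty]$ means the supremum of those $z\ge0$ for which $\bS_1-z\bS_2$ has at least $j$ positive eigenvalues. Infinite eigenvalues enter the sums below through limits, and a statistic that remains undefined is set to zero. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\be_j$ for the coordinate vectors.

Put $n_1=T$, $n_2=n$, $\by^{(1)}=\Lambda^{-1/2}\mathbf x_1$ and $\by^{(2)}=\mathbf z_1$. With $Q_H(\by)=\by^\top H\by-\tr H$, define
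\[
\ell(s)=\max_{\alpha=1,2}\ \sup_{\|H\|_F\le1}\E\Big[Q_H(\by^{(\alpha)})^2\,\mathbf 1\{|Q_H(\by^{(\alpha)})|>s\}\Big].
\]
Let $\kappa_\alpha(a,b,c,d)$ be the joint fourth cumulant of the inner products of $\by^{(\alpha)}$ with $a,b,c,d\in\mathbb R^p$.

For an index $i$, let $J_i=\{j:\lambda_j=\lambda_i\}$. With all sums over $j\notin J_i$, define
\begin{gather*}
A_i(w)=T+\sum_j\frac{\lambda_j}{w-\lambda_j},\qquad
B_i(w)=n-\sum_j\frac{w}{w-\lambda_j},\qquad
D_i(w)=\sum_j\frac{w\lambda_j}{(w-\lambda_j)^2},\\
\psi_i(w)=w\,\frac{A_i(w)/T}{B_i(w)/n},\qquad
\gamma_i(w)=\frac1{A_i(w)}+\frac1{B_i(w)},\qquad \rho_i(w)=1-D_i(w)\gamma_i(w),\\
K_i(w)=\sum_j\frac1{(w-\lambda_j)^2}
\begin{pmatrix}\lambda_j^2/T&w\lambda_j/\sqrt{Tn}\\ w\lambda_j/\sqrt{Tn}&w^2/n\end{pmatrix}.
\end{gather*}
An omitted argument means $w=\lambda_i$. The function $\psi_i$ is a finite-sample form of the map in \cite{JHH}, with the other spikes kept in the sums. Put
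\[
\theta_i=\psi_i(\lambda_i),\qquad \delta_i=\rho_i^{-1}\log(\hat\lambda_i/\theta_i).
\]
For vectors $v$ and $v'$ supported on $J_i$ and $J_{i'}$, put
\begin{align*}
\mu(v)&=\sum_{j\notin J_i}\frac{\kappa_1(v,v,\be_j,\be_j)\lambda_j/T+\kappa_2(v,v,\be_j,\be_j)\lambda_i/n}{\lambda_i-\lambda_j},\\
\Omega(v,v')&=\frac{2\gamma_i}{\rho_i}\langle v,v'\rangle^2+\frac{\kappa_1(v,v,v',v')}T+\frac{\kappa_2(v,v,v',v')}n .
\end{align*}
Write $\mu_i=\mu(\be_i)$, $\Omega_{ij}=\Omega(\be_i,\be_j)$ and $\sigma_i^2=\Omega_{ii}$.

Fix constants $\nu\ge1$ and $\tau\in(0,1)$. The assumptions are as follows.

\begin{assumption}\label{A1}
$\ell(0)\le\nu$.
\end{assumption}
\begin{assumption}\label{A2}
For every $i\in I$ we have $\|K_i\|\le1-\tau$, $J_i\subset I$ and $|J_i|\le\nu$.
\end{assumption}
\begin{assumption}\label{A3}
For every $i\in I$ the eigenvalue $\lambda_i$ is simple and $\sigma_i^2\ge\tau/N$.
\end{assumption}

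The gaps enter through
\[
\eta=N^{-1/2}\max\Big(\{1\}\cup\Big\{\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}:i\in I,\ j\notin J_i\Big\}\Big).
\]
For any $\eps$ with $\eta^{1/3}\le\eps\le1/2$, put
\[
L=\log(k/\eps),\qquad \mathcal E=\eps^{1/4}L^{3/2}+k\,\eps^{-2}\,\ell(\eps\sqrt N).
\]
Our bounds are stated in terms of $\mathcal E$. It tends to zero along any sequence of models with $N\to\infty$ in either of two regimes.
\begin{itemize}
\item[(a)] $k$ is bounded, $\eta\to0$, and $\ell(s)\to0$ as $s\to\infty$, uniformly along the sequence. Take $\eps^4=\max\{\eta,\ell(N^{1/4})\}$.
\item[(b)] For some $r>4$ and $c_0>0$, the moments $\E|Q_H(\by^{(\alpha)})|^{r/2}$ are bounded uniformly over $\|H\|_F\le1$, and
\[
\eta=O(N^{-c_0}),\qquad k=O(N^{r/4-1-c_0}).
\]
Take $\eps=N^{-c_0/r}$. Since $\ell(s)=O(s^{2-r/2})$, the error $\mathcal E$ is polynomially small.
\end{itemize}

\begin{remark}\label{ic}
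Hypotheses on quadratic forms are a standard substitute for independence of the coordinates \cite{BZ,MM}. They cover the \emph{independent component model} of \cite{WY,XZZ}. There $\by^{(\alpha)}=O\boldsymbol\chi$, where $OO^\top=\bI$ and the $\chi_j$ are independent and standardized with bounded fourth moments; $O$ and $\boldsymbol\chi$ may depend on $\alpha$. Indeed, with $H'=O^\top HO$,
\[
Q_H=\sum_jH'_{jj}(\chi_j^2-1)+\sum_{j\ne l}H'_{jl}\chi_j\chi_l,
\]
which gives Assumption~\ref{A1}. Burkholder's inequality bounds the second sum in $L^4$. If the $\chi_j^4$ are uniformly integrable, truncation splits the first sum into a part bounded in $L^4$ and a part arbitrarily small in $L^2$. This gives the condition on $\ell$ in (a). Some condition of this Lindeberg type is needed for triangular arrays even when $p=1$. Bounded $r$-th moments of the $\chi_j$ give the moment condition in (b), again by Burkholder's inequality. Finally,
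$\sum_j|\kappa_\alpha(\be_i,\be_i,\be_j,\be_j)|\le C\sum_{j,l}O_{il}^2O_{jl}^2\le C$.
Thus $|\mu_i|\le C\eta/\sqrt N$, and the shift $\mu_i$ is negligible in this model. In fixed dimension, a cumulant term like $\mu_i$ occurs in the bias of sample eigenvalues \cite{Waternaux}.
\end{remark}

\begin{remark}
The inequality $\|K_i\|<1$ says that $\lambda_i$ is supercritical. For one spike $\lambda>1$ over a unit bulk, with $p/T\to c$ and $p/n\to y<1$, the norm tends to $(c+y\lambda^2)/(\lambda-1)^2$. This is less than one exactly when $\lambda>(1+\sqrt{c+y-cy})/(1-y)$, the threshold of \cite{WY}. Also, \eqref{gammarho} below gives $\sigma_i^2\ge\sum_\alpha\Var\{(y_i^{(\alpha)})^2\}/n_\alpha$. So the variance condition in Assumption~\ref{A3} only excludes nearly constant squared scores.
\end{remark}

\subsection{Weak consistency}

Define $\hat A_i,\hat B_i,\hat D_i$ like $A_i,B_i,D_i$, with $\hat\lambda_j$ in place of $\lambda_j$, with $w=\hat\lambda_i$, and with sums over $j\ne i$. Put
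\[
\tilde\lambda_i=\hat\lambda_i\,\frac{\hat B_i/n}{\hat A_i/T},\qquad
\hat\gamma_i=\frac1{\hat A_i}+\frac1{\hat B_i},\qquad
\hat\rho_i=\frac1{1+\hat D_i\hat\gamma_i}.
\]
Estimators like $\tilde\lambda_i$ were proposed for finitely many spikes in \cite{BD,JHH}.

\begin{theorem}\label{cons}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let the $\lambda_i$, $i\in I$, be simple. There is $C=C(\nu,\tau)$ such that, with probability at least $1-C\mathcal E$, for all $i\in I$,
\[
\Big|\log\frac{\hat\lambda_i}{\theta_i}\Big|\le|\delta_i|\le\frac{CL}{\sqrt N},\qquad
\Big|\log\frac{\tilde\lambda_i}{\lambda_i}-\delta_i\Big|\le\frac{C\eps^{1/2}L}{\sqrt N},
\]
and $\hat A_i/A_i$, $\hat B_i/B_i$ and $\hat\rho_i/\rho_i$ are within $C\eps L$ of one.
\end{theorem}

\subsection{Central limit theorem}

The next theorem is our main result. A rectangle is a product of possibly unbounded intervals.

\begin{theorem}\label{clt}
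Let Assumptions~\ref{A1}--\ref{A3} hold, and let $\mathbf Z\sim\mathcal N\big((\mu_i)_{i\in I},(\Omega_{ij})_{i,j\in I}\big)$. There is $C=C(\nu,\tau)$ such that, for all $p,T,n$ and all $\eps\in[\eta^{1/3},1/2]$,
\begin{equation}\label{bound}
\sup_{\text{rectangles }\mathcal R\subset\mathbb R^k}
\big|\Pr\{(\delta_i)_{i\in I}\in\mathcal R\}-\Pr\{\mathbf Z\in\mathcal R\}\big|\le C\mathcal E .
\end{equation}
The same holds with $\log(\tilde\lambda_i/\lambda_i)$ in place of $\delta_i$. In particular, the left side tends to zero in regimes {\rm(a)} and {\rm(b)}.
\end{theorem}

\begin{remark}
Consider the setting of \cite{XZZ}: a unit bulk, $p/T\to c$, $p/n\to y\in(0,1)$, and $q$ divergent simple spikes with ratios bounded away from one. Assume only $q=o(n)$ and uniformly integrable fourth powers. Then $K_i\to\diag(0,y)$, $\eta=O(n^{-1/2})$ and $\rho_i\to1$. If $\nu_i$ is the common fourth moment of the $i$-th scores, then
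\[
p\sigma_i^2=2c+\frac{2y}{1-y}+(c+y)(\nu_i-3)+o(1)=(y+c)\nu_i-c-\frac{y(1-3y)}{1-y}+o(1),
\]
which is their variance. Their centering equation, in its Stieltjes transform form, amounts to dropping the other spikes from $A_i$ and $B_i$. This changes $\log\theta_i$ by $O(q/n)$, and by exactly that order for $i=1$. So the other spikes must be kept once $q$ reaches the order $\sqrt n$.
\end{remark}

\begin{remark}
The theorem can describe the whole spectrum. Suppose that $p\le(1-2\tau)N$ and that $\log(\lambda_j/\lambda_{j+1})\ge g:=N^{-1/2+c_0}$ for all $j$, where $0<c_0\le1/2$. Then $\eta=O(N^{-c_0})$ and $D_i\le\sum_{j\ne i}g^{-2}(i-j)^{-2}=o(N)$. Hence $\|K_i\|\le\tr K_i\le(p-1+2D_i)/N\le1-\tau$ for every $i$ and large $N$. With independent components, $r>8$ moments and nondegenerate squared scores, the left side of \eqref{bound} tends to zero for $I=\{1,\dots,p\}$.
\end{remark}

The exponent $r/4-1$ in regime (b) cannot be increased.

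\begin{theorem}\label{sharp}
Let $4<r<8$ and $r/4-1<a<1$. There is a sequence of independent component models with bounded $r$-th moments, $T=n$, $k=p=\lceil n^a\rceil$ and $\eta=O(n^{-1/2})$, satisfying Assumptions~\ref{A1}--\ref{A3}, for which the left side of \eqref{bound} tends to one.
\end{theorem}

We next estimate $\sigma_i^2$. No estimate of $\Sigma_2$ is needed. Set aside $\lceil n_\alpha/\log^2N\rceil$ observations of sample $\alpha$, and let $\hat v_i$ be the $i$-th eigenvector of the Fisher matrix of the remaining data. Project the observations set aside from sample $\alpha$ on $\hat v_i$. Let $\hat\kappa_{\alpha i}$ be the mean fourth power of these projections divided by their squared mean square, minus $3$. All other quantities are computed from the full samples. Define
\[
\hat\sigma_i^2=\frac{2\hat\gamma_i}{\hat\rho_i}+\frac{T\hat\kappa_{1i}}{(\hat\rho_i\hat A_i)^2}+\frac{n\hat\kappa_{2i}}{(\hat\rho_i\hat B_i)^2}.
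\]
For plug-in variance estimation in the one-sample problem, see \cite{YZ}.

\begin{theorem}\label{student}
Let Assumptions~\ref{A1}--\ref{A3} hold in regime {\rm(a)} or {\rm(b)}. Then
\[
\max_{i\in I}|\hat\sigma_i/\sigma_i-1|=o_p\{1/\log(2k)\}.
\]
Suppose also that $\max_{i\in I}|\mu_i|\sqrt{N\log(2k)}\to0$, as is the case for independent components. Fix $\alpha_0\in(0,1)$ and let $t_k$ solve $\Pr\{|\mathcal N(0,1)|\le t_k\}^k=1-\alpha_0$. Then
\[
\liminf\Pr\big\{\tilde\lambda_ie^{-t_k\hat\sigma_i}\le\lambda_i\le\tilde\lambda_ie^{t_k\hat\sigma_i}\text{ for all }i\in I\big\}\ge1-\alpha_0 .
\]
The probability tends to $1-\alpha_0$ if $(\Omega_{ij})$ is diagonal, for example if $k=1$ or the data are Gaussian.
\end{theorem}

Finally, we allow the spikes under study to be multiple.

\begin{theorem}\label{multiple}
Let Assumptions~\ref{A1} and~\ref{A2} hold in regime {\rm(a)}. Let $\mathfrak R$ be the symmetric Gaussian matrix, block diagonal with blocks $J_i\subset I$, such that
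\[
\E\,v^\top\mathfrak Rv=\mu(v),\qquad \Cov(v^\top\mathfrak Rv,v'^\top\mathfrak Rv')=\Omega(v,v')
\]
whenever each of $v,v'$ is supported on one block. List the eigenvalues of $\sqrt N\,\mathfrak R$ in decreasing order within each block. The Prokhorov distance between the law of this list and the law of $\sqrt N(\delta_i)_{i\in I}$ tends to zero.
\end{theorem}

\section{Proofs of the theorems}\label{proofs}

The proofs have three steps. First, Lemma~\ref{flow} describes $\bS_1-z\bS_2$ at five deterministic values of $z$ near each $\theta_i$. Second, monotonicity in $z$ converts this description into the representation \eqref{rep} of the eigenvalues. Third, Lemma~\ref{gauss} replaces the martingale in that representation by a Gaussian vector.

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\nu$ and $\tau$ unless a regime or an example is specified. We may assume that $\mathcal E$ is below a small constant, since the bounds are otherwise trivial. Thus $\eps$ and $\eps^{1/4}L^{3/2}$ are small, $L\ge1$, and
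\begin{equation}\label{small}
\ell(\eps\sqrt N)\le\eps^2,\qquad N^{-1/2}\le\eta\le\eps^3 .
\end{equation}
Put $\omega=T^{-1/2}+n^{-1/2}\asymp N^{-1/2}$ and $\ba=(T^{-1/2},n^{-1/2})^\top$.

When $i\in I$ is fixed we drop it from the notation. Thus $\lambda=\lambda_i$ and $J=J_i$. Let $p_+=\#\{j:\lambda_j>\lambda\}$. The \emph{test vectors} of $J$ are $\be_j$ and $(\be_j+\be_l)/\sqrt2$ for distinct $j,l\in J$. Let $M$ be a symmetric $p\times p$ matrix whose principal block $M_{J^c}$ is invertible, and let $v$ be a test vector. We associate with them
\[
G=(M_{J^c})^{-1}\text{ padded with zeros},\qquad R=(M-MGM)_J,\qquad g=v-GMv .
\]
Then $g$ agrees with $v$ on $J$, $Mg$ vanishes on $J^c$, and $g^\top Mg=v^\top Rv$. We apply this to
\begin{equation}\label{Mw}
M(w)=\frac{T}{wA(w)}\,\Pi_w^{-1/2}\{\bS_1-\psi(w)\bS_2\}\Pi_w^{-1/2},\qquad
\Pi_w=\frac{\Lambda}{w\sqrt T}+\frac{\bI}{\sqrt n}.
\end{equation}
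We also use the diagonal matrices $P_1=\Pi_w^{-1}\Lambda/(w\sqrt T)$, $P_2=\Pi_w^{-1}/\sqrt n$ and $W_\alpha=P_\alpha^{1/2}$. Note that $P_1+P_2=\bI$.

\medskip
\noindent{\bf Proof of Theorem~\ref{cons}.}
We work on the event of Lemma~\ref{flow} and use Lemma~\ref{det} throughout. Step~1 allows multiple spikes.

\emph{Step 1: the eigenvalues.} Put $z(u)=\theta(1+\rho\omega u)$ and
\[
\cM(u)=\frac T{\lambda A}\Pi_\lambda^{-1/2}\{\bS_1-z(u)\bS_2\}\Pi_\lambda^{-1/2}=M(\lambda)-u\cS,\qquad \cS\succeq0 .
\]
Let $G(u),R(u),g(u)$ be associated with $\cM(u)$. Define $u_x$ by $z(u_x)=\psi(\lambda e^{\omega x})$. For $|x|\le\eps^{-2}$ we have $u_x=x\{1+O(\eps)\}$. The matrices $\cM(u_x)$ and $M(\lambda e^{\omega x})$ are congruent through a diagonal matrix with entries $1+O(\eps)$, constant on $J$. So parts (i) and (ii) of Lemma~\ref{flow} hold for $\cM(u_x)$, with $\|G(u_x)\|\le2\eps$.

The block $\cM(u)_{J^c}$ decreases in $u$. At the two points $u_{\pm\eps^{-2}}$ it is invertible with $p_+$ positive eigenvalues, so the same is true between them. If $m\ne0$ is an eigenvalue of $\cS^{1/2}G(u)\cS^{1/2}$, then the block is singular at $u+1/m$. Hence
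\begin{equation}\label{SGS}
\|\cS^{1/2}G(u)\cS^{1/2}\|\le C\eps^2\qquad(|u|\le2\eps^{-1/2}).
\end{equation}
Differentiation gives $g'(u)=G(u)\cS g(u)$ and $\varphi(u):=-v^\top R'(u)v=g(u)^\top\cS g(u)$. By \eqref{SGS}, $|\varphi'|\le C\eps^2\varphi$, so $\varphi$ is constant on this range up to a factor $1+O(\eps)$. Part (ii) at $x=0$ and $x=\eps^{-1/2}$ and the mean value theorem give $\varphi=1+O(\eps^{1/2}L)$. By polarization,
\[
\|R(0)\|\le CL,\qquad \|R(u)-R(0)+u\bI\|\le C|u|\eps^{1/2}L\qquad(|u|\le2\eps^{-1/2}).
\]
The number of $\hat\lambda_j$ above $z(u)$ is the number of positive eigenvalues of $\cM(u)$. For $u$ between $u_{\pm\eps^{-2}}$, this is $p_+$ plus the number of positive eigenvalues of the Schur complement $R(u)$. So for $j\in J$ we have $\hat\lambda_j=z(\hat u_j)$ with $\hat u_j=O(L)$. By Weyl's inequality,
\begin{equation}\label{rep}
(\delta_j/\omega)_{j\in J}=\{\text{ordered eigenvalues of }R(0)\}+O(\eps^{1/2}L^2).
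\end{equation}
This proves the first assertion, because $\rho\le1$. The count also shows that no $\hat\lambda_j$ with $j\notin J$ has the form $z(u)$ with $|u|\le\eps^{-2}/2$.

\emph{Step 2: the estimators.} Now $J=\{i\}$. For $w=\lambda e^{\omega x}$ with $|x|\le\eps^{-1/2}$, put $z=\psi(w)$ and $s=\log z$. Let $F(s)=\sum_{j\ne i}\log|z-\hat\lambda_j|$, the sum running over finite eigenvalues. We have $\det\cM(u)=R(u)\det\cM(u)_{J^c}$ and $R(u)/(\hat u_i-u)\asymp1$. By part (iii) of Lemma~\ref{flow}, $F-\mathcal L$ therefore takes the same value, up to $O(L)$, at $x=0$ and $x=\pm\eps^{-1/2}$. In the variable $s$, these three points have spacings of order $\Delta=\rho\omega\eps^{-1/2}$.

Since $wA'(w)=-D(w)=-wB'(w)$ and $A(w)+B(w)=T+n-p+1$, we find $d\mathcal L/d\log w=\{n-B(w)\}\rho(w)$. Let $\hat B(z)$ and $\hat D(z)$ denote $\hat B_i$ and $\hat D_i$ with $z$ in place of $\hat\lambda_i$. Then
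\[
\frac{d(F-\mathcal L)}{ds}=B(w)-\hat B(z),\qquad
\frac{d^2(F-\mathcal L)}{ds^2}=\frac{D(w)}{\rho(w)}-\hat D(z).
\]
By divided differences, the first derivative is $O(L/\Delta)$ at some point of the interval, and the second is $O(L/\Delta^2)$ at some point. Both $D(w)/\rho(w)$ and $\hat D(z)$ are constant on the interval up to a factor $1+O(\eps)$; for $\hat D$ this follows from the last sentence of Step~1. Moreover, $D/\rho\le1/(\gamma\rho)\le C(\rho\omega)^{-2}=C/(\eps\Delta^2)$. So the bound on the second derivative holds on the whole interval, and then so does the bound on the first.

Take the point $\hat w$ with $\psi(\hat w)=\hat\lambda_i$. Since $\hat A_i+\hat B_i=A(\hat w)+B(\hat w)$, both $\hat A_i/A(\hat w)$ and $\hat B_i/B(\hat w)$ equal
\[
1+O(\gamma L/\Delta)=1+O(\omega\eps^{1/2}L).
\]
The same follows for $\tilde\lambda_i/\hat w$. Also $\log(\hat w/\lambda)=\delta_i\{1+O(\eps)\}$, which gives the second assertion. Finally, $1+\gamma D/\rho=1/\rho$ and $\gamma L/\Delta^2\le C\eps L/\rho$, so $1/\hat\rho_i=\{1+O(\eps L)\}/\rho$. \quad$\square$

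\medskip
\noindent{\bf Proof of Theorem~\ref{clt}.}
By \eqref{rep} and part (iv) of Lemma~\ref{flow}, with probability at least $1-C\mathcal E$,
\[
\max_{i\in I}|(\delta_i-\mu_i)/\omega-\Xi_{\be_i}|\le C\eps^{1/2}L^2\le C\eps^{1/4}L .
\]
By Theorem~\ref{cons}, this also holds with $\log(\tilde\lambda_i/\lambda_i)$ in place of $\delta_i$. We use Nazarov's inequality \cite[Lemma~A.1]{CCK}: if $Z$ is a centered Gaussian vector in $\mathbb R^d$ with all variances at least $b>0$, then
\[
\Pr(Z\le x+a\mathbf 1)-\Pr(Z\le x)\le C_b\,a\sqrt{\log(2d)}\qquad(x\in\mathbb R^d,\ a>0).
\]
Apply it to the vector $(\mathbf Z-\E\mathbf Z)/\omega$ joined with its negative. Moving all faces of a rectangle by $C\eps^{1/4}L$ then changes its Gaussian probability by at most $C\eps^{1/4}L^{3/2}$. Lemma~\ref{gauss} completes the proof. \quad$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{sharp}.}
Choose $r'\in(r,4+4a)$. Let the $p\times n$ matrix $\mathbf Y$ of standardized observations of the first sample have i.i.d.\ symmetric entries, with a density, unit variance and $\Pr(|y_{jt}|>s)\asymp s^{-r'}$ as $s\to\infty$. Let the second sample be standard Gaussian. Take $\lambda_j=\varsigma^{p+1-j}$ with $\varsigma\ge2$. Then $\|K_i\|=O(p/n)$, $\sigma_i^2\ge2/n$, $\mu_i=0$ and $\eta\le3n^{-1/2}$.

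First fix $n$ and let $\varsigma\to\infty$. By the min-max principle, each $\hat\lambda_j/\lambda_j$ stays bounded away from $0$ and $\infty$. Expand the $i$-th elementary symmetric function of the $\hat\lambda_j$ by the Cauchy--Binet formula and compare leading terms. This gives, almost surely,
\[
\prod_{j\le i}\hat\lambda_j/\lambda_j\to\det(\mathbf Y\mathbf Y^\top/n)_{\{1,\dots,i\}}\,\det(\bS_2^{-1})_{\{1,\dots,i\}} .
\]
Also $A_i\to n-i+1$, $B_i\to n-p+i$ and $\rho_i\to1$. Hence
\[
\delta_i\to\delta_i^*:=\log\frac{d_i^2}{n-i+1}-\log\frac{\tilde d_i^{\,2}}{n-p+i}.
\]
Here $d_i$ is the distance from row $i$ of $\mathbf Y$ to the span of the earlier rows, and $\tilde d_i^{\,2}\sim\chi^2_{n-p+i}$ is independent of $\mathbf Y$. Choose $\varsigma=\varsigma_n$ so large that $\max_i|\delta_i-\delta_i^*|=o_p(n^{-1/2})$.

Put $m=n^{1/2+b}$, with $b\in(0,1/2)$ so small that $pn\,m^{-r'/2}\to\infty$. Note that $n\,m^{-r'/2}\to0$. Call an entry large if its square exceeds $m$. With probability tending to one, a large entry exists, and the first row $i$ containing one contains exactly one, say in column $t$. Condition on the positions of the large entries. The entries remain independent and symmetric. Those that are not large are i.i.d., with variance $1+O(1/m)$ and bounded fourth moment.

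Let $H$ project onto the orthogonal complement of the first $i-1$ rows. By exchangeability, $\E(1-H_{tt})=(i-1)/n\to0$. Let $\by'$ be row $i$ with its large entry replaced by zero. Second moment bounds give $(H\by')_t=O_p(1)$ and $\by'^\top H\by'=n-i+O_p(\sqrt n)$. So, with probability tending to one,
\[
d_i^2=H_{tt}y_{it}^2+2y_{it}(H\by')_t+\by'^\top H\by'\ge n-i+1+m/2,
\]
and $\sqrt n\max_j\delta_j\ge n^b/4$. But $\sqrt n\max_jZ_j=O_p(\sqrt{\log n})$. \quad$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{student}.}
Setting observations aside changes $K_i$ and $\ba/\omega$ by $O(\log^{-2}N)$, and $\omega$ by a factor $1+O(\log^{-2}N)$. So Step~1 above applies to the reduced samples, with $\tau/2$ in place of $\tau$. In its notation, $\hat v_i$ is proportional to $\Pi_\lambda^{-1/2}g(\hat u_i)$. Its inner product with an observation $\by$ set aside from sample $\alpha$, written in standardized form, is proportional to $f^\top\by$, where $f=W_\alpha g(\hat u_i)$.

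For $u=u_{\eps^{-1/2}}$, the resolvent identity and \eqref{SGS} give
\[
G(u)-G(0)=uG(0)\cS^{1/2}\{\bI-u\cS^{1/2}G(0)\cS^{1/2}\}^{-1}\cS^{1/2}G(0)\succeq\tfrac u2G(0)\cS G(0).
\]
The left side has norm $O(\eps)$, so $\|G(0)\cS^{1/2}\|\le C\eps^{3/4}$. Since $g(\hat u_i)-g(0)=\hat u_iG(0)\cS g(\hat u_i)$ and $\varphi(\hat u_i)\le2$, we get $\|g(\hat u_i)-g(0)\|\le C\eps^{3/4}L$. Now apply part (iv) of Lemma~\ref{flow} and return to the parameters of the full samples. Uniformly in $i$,
\begin{equation}\label{fmom}
\|f\|^2=\frac{\{(\bI-K_i)^{-1}\ba\}_\alpha}{\omega}+o_p\Big(\frac1{\log 2k}\Big),\qquad
\kappa_\alpha(f,f,f,f)=\frac{\kappa_\alpha(\be_i,\be_i,\be_i,\be_i)}{n_\alpha\omega^2}+o_p\Big(\frac1{\log 2k}\Big).
\end{equation}

Condition on the reduced samples. If $f\neq0$, the $m\ge N/\log^2N$ variables $(f^\top\by)^4/\|f\|^4$ are i.i.d. In regime (a) they are uniformly integrable and the weak law applies. In regime (b) they have bounded moments of order $r/4$. Truncate them at $m^{1-b}$, with $b>0$ so small that $k\,m^{1-(1-b)r/4}\to0$. With probability tending to one no variable is altered, for any $i$, and the means change by a negative power of $m$. By Bernstein's inequality, a truncated average deviates from its mean by more than $\log^{-2}N$ with probability at most $2\exp(-m^b/(C\log^4N))$. The same argument applies to the squares. Hence, uniformly in $i$, $\hat\kappa_{\alpha i}=O_p(1)$ and
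\[
\hat\kappa_{\alpha i}\|f\|^4=\kappa_\alpha(f,f,f,f)+o_p\{1/\log(2k)\},
\]
which is trivial if $f=0$. Combining this with \eqref{fmom}, \eqref{gammarho} and Theorem~\ref{cons} gives $\max_i|\hat\sigma_i^2-\sigma_i^2|=o_p\{\omega^2/\log(2k)\}$. This is the first assertion.

By Theorem~\ref{clt}, the variables $\{\log(\tilde\lambda_i/\lambda_i)-\mu_i\}/\sigma_i$ are uniformly $O_p(\sqrt{\log 2k})$. Dropping $\mu_i$ and replacing $\sigma_i$ by $\hat\sigma_i$ changes them by $o_p(1/\sqrt{\log 2k})$, which is negligible by Nazarov's inequality. So the coverage probability is $\Pr\{\max_i|Z_i-\mu_i|/\sigma_i\le t_k\}+o(1)$. By \v Sid\'ak's inequality \cite{Sidak}, this Gaussian probability is at least the product of its marginals, which is $1-\alpha_0$. Equality holds for independent coordinates. \quad$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{multiple}.}
The quantities $\omega\sqrt N$, $\mu(v)/\omega$ and $\Omega(v,v')/\omega^2$ are bounded for test vectors $v,v'$. So it suffices to consider subsequences along which they converge and the block sizes are constant. By Lemma~\ref{gauss}, $\Xi$ then converges weakly to the corresponding Gaussian vector. By part (iv) of Lemma~\ref{flow} and polarization, the matrices $R(0)$ have the same joint limit as the blocks of $\mathfrak R/\omega$. The result follows from \eqref{rep} and the continuity of ordered eigenvalues. \quad$\square$

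\section{Some technical lemmas}\label{lemmas}

Assumptions~\ref{A1} and~\ref{A2} and the conventions of Section~\ref{proofs} are in force.

\begin{lemma}\label{det}
Let $i\in I$ and $w=\lambda e^{\omega x}$ with $|x|\le\eps^{-2}$. At this $w$ we have $\|K\|\le1-\tau/2$, $A>0$, $B>0$, $0<\rho\le1$, $d\log\psi/d\log w=\rho$, and
\begin{equation}\label{gammarho}
(\bI-K)^{-1}\ba=\frac1\rho\Big(\frac{\sqrt T}A,\frac{\sqrt n}B\Big)^\top,\qquad
\|\ba\|^2\le\frac\gamma\rho=\ba^\top(\bI-K)^{-1}\ba\le\frac2\tau\|\ba\|^2 .
\end{equation}
Each of $A,B,D,\gamma,\rho$, and each $w-\lambda_j$ with $j\notin J$, is $1+O(\eps)$ times its value at $w=\lambda$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{det}.}
By \eqref{small}, $\omega|x|\le2\eps$ and $|w-\lambda|\le C\eps^{-2}\eta|\lambda-\lambda_j|\le C\eps|\lambda-\lambda_j|$. The numbers $D$ and $K_{\alpha\beta}$ are sums of nonnegative terms, each of which changes by a factor $1+O(\eps)$. So $\|K\|\le1-\tau/2$. Direct calculation gives
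\[
\diag(\sqrt T,\sqrt n)\,(\bI-K)\,\diag(\sqrt T,\sqrt n)=\begin{pmatrix}A-D&-D\\-D&B-D\end{pmatrix}.
\]
This matrix is positive definite with determinant $AB\rho$, so $A,B>D\ge0$ and $\rho>0$. It maps $(1/A,1/B)^\top$ to $(\rho,\rho)^\top$, which gives \eqref{gammarho}. The identities $wA'=-D=-wB'$ give the derivative of $\log\psi$. They also show that $\log A$ and $\log B$ are $1$-Lipschitz in $\log w$. This proves the last claim for $A,B,\gamma$, and \eqref{gammarho} then proves it for $\rho$. \quad$\square$

\begin{lemma}\label{flow}
There are a random vector $\Xi=(\Xi_v)$, indexed by the test vectors of all $J_i\subset I$, and an event of probability at least $1-C\mathcal E$ with the following property. Let $i\in I$, $x\in\{0,\pm\eps^{-1/2},\pm\eps^{-2}\}$ and $w=\lambda e^{\omega x}$. Let $v$ be a test vector of $J$, and let $G,R,g$ be associated with $M(w)$. On the event:
\begin{itemize}
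\item[\rm(i)] $M(w)_{J^c}$ is invertible with $p_+$ positive eigenvalues, and $\|G\|\le\eps$.
\item[\rm(ii)] $v^\top Rv=-x\{1+O(\eps)\}+O(L)$.
\item[\rm(iii)] $\log|\det\{\bS_1-\psi(w)\bS_2\}_{J^c}|=\mathcal L(w)+O(L)$, where, up to an additive term independent of $w$,
\[
\mathcal L(w)=(|J^c|-T)\log A(w)-n\log B(w)+\sum_{j\notin J}\log|w-\lambda_j| .
\]
\item[\rm(iv)] If $x=0$, then $\mu(v)=O(\omega)$ and, up to errors $O(\eps L)$, for $\beta=1,2$ and $f_\beta=W_\beta g$,
\[
v^\top Rv=\frac{\mu(v)}\omega+\Xi_v,\qquad
\|f_\beta\|^2=\frac{\{(\bI-K)^{-1}\ba\}_\beta}\omega,\qquad
\kappa_\beta(f_\beta,f_\beta,f_\beta,f_\beta)=\frac{\kappa_\beta(v,v,v,v)}{n_\beta\omega^2}.
\]
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{flow}.}
For $\by=\by^{(\beta)}$, define a linear map on matrices by
\[
\cK_\beta(H)=\E\{Q_H(\by)(\by\by^\top-\bI)\}-H-H^\top .
\]
It is self-adjoint for the Frobenius inner product. By Assumption~\ref{A1} its norm is at most $\nu+2$. Also $\kappa_\beta(a,b,c,d)=\langle\cK_\beta(ab^\top),cd^\top\rangle$.

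\emph{Step 1: the interpolation.} List the standardized observations as $\by_1,\dots,\by_{T+n}$, and let $\alpha=\alpha(t)$ be the sample containing $\by_t$. Put $h_t=T^{-1/2}$ if $\alpha=1$ and $h_t=-n^{-1/2}$ if $\alpha=2$. Then $|h_t|\le\eps^3$, and the $h_t^2$ sum to one over each sample.

Call a triple $(J,x,v)$ as in the statement a \emph{probe}. There are at most $Ck$ probes. For each, put $\xi_t=W_\alpha\by_t$ and
\[
M_0=\Pi_w^{-1}(\Lambda/w-\bI),\qquad
M_t=M_{t-1}+h_t\Big(\frac{\xi_t\xi_t^\top}{b_t}-P_\alpha\Big),\qquad
b_t=1-h_t\tr(P_\alpha G_0).
\]
Here $G_t,R_t,g_t$ are associated with $M_t$. One has $b_t=A(w)/T$ in the first sample and $b_t=B(w)/n$ in the second. Since $M_0=\sqrt TP_1-\sqrt nP_2$, it follows that $M_{T+n}=M(w)$.

For $\beta,\beta'\in\{1,2\}$ we follow the processes
\begin{gather*}
e_\beta=\tr P_\beta(G_t-G_0),\qquad \sK_{\beta\beta'}=\tr(P_\beta G_tP_{\beta'}G_t),\qquad \Phi=\eps^{-4}\tr G_t^4,\\
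f_\beta=W_\beta g_t,\qquad \sr=v^\top R_tv,\qquad \Psi_\beta=\langle\cK_\beta(f_\beta f_\beta^\top),W_\beta G_tW_\beta\rangle .
\end{gather*}
The entries of $\sK$ are nonnegative and sum to $\|G_t\|_F^2$, and $\|g_t\|^2=\|f_1\|^2+\|f_2\|^2$. At time zero, $\sK=K(w)$ and $\|G_0\|\le C\eta$, so $\Phi\le C\eps^2$.

A probe is \emph{regular} at time $t$ if $(M_t)_{J^c}$ is invertible with $p_+$ positive eigenvalues and
\[
|e_1|,|e_2|\le1,\qquad \|G_t\|_F^2\le5/\tau,\qquad \|g_t\|^2\le5/\tau,\qquad \Phi\le1 .
\]
The last condition gives $\|G_t\|\le\eps$. All probes are regular at time zero.

\emph{Step 2: one update.} Suppose that all probes are regular at time $t-1$. In Steps 2 and 3, $\E$ is conditional on $\by_1,\dots,\by_{t-1}$, processes are evaluated at time $t-1$, $\Delta$ denotes the next increment, and $h=h_t$, $\xi=\xi_t$. A bar marks quantities associated with $M_{t-1}-hP_\alpha$. They satisfy
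\[
\bar G-G=hGP_\alpha\bar G,\qquad \bar g-g=hGP_\alpha\bar g,\qquad \bar\sr-\sr=-hg^\top P_\alpha\bar g .
\]
In particular, every Schatten norm of $\bar G$ is at most twice that of $G$. Put
\[
\bu=\bar G\xi,\qquad s=\xi^\top\bar g,\qquad X=\xi^\top\bar G\xi-\tr(P_\alpha G_0),\qquad d=(1+hX)^{-1}.
\]
Then $\E X=e_\alpha+O(|h|)$. Each of $\xi^\top\bar G\xi$, $\xi^\top\bar G^2\xi$, $\xi^\top\bar G^4\xi$ and $s^2$ has the form $\by_t^\top H\by_t$ with $H$ symmetric and predictable. Let $\zeta$ be the maximum of $1$ and the four ratios $|Q_H(\by_t)|/\|H\|_F$, with $0/0=0$. When two probes are involved, we mark the second by a prime and take the maximum over both. Then
\begin{equation}\label{dom}
|X|+s^2\le C\zeta,\qquad \|\bu\|^2\le C(1+\eps^2\zeta),\qquad \|\bar G\bu\|^2\le C\eps^4\Phi\zeta .
\end{equation}
Let $\cG=\{|h|\zeta\le\eps\}$. By Assumption~\ref{A1} and \eqref{small},
\begin{equation}\label{tail}
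\E\zeta^2\le C,\qquad \E\zeta^2\mathbf 1_{\cG^c}\le8\eps^2,\qquad \E\mathbf 1_{\cG^c}\le8h^2\eps^{-2}\ell(\eps\sqrt N).
\end{equation}

On $\cG$ the inertia of the $J^c$ block is preserved. Indeed, $\|hGP_\alpha\|<1$, so the block stays invertible while $hP_\alpha$ is subtracted continuously. The rank-one term then multiplies its determinant by $(1+hX)/b_t>0$, so no eigenvalue changes sign. The Sherman--Morrison formula gives
\[
G_t=\bar G-hd\,\bu\bu^\top,\qquad g_t=\bar g-hd\,s\bu,\qquad \sr_t=\bar\sr+hd\,s^2 .
\]
Hence, on $\cG$,
\begin{equation}\label{inc}
\begin{aligned}
\Delta G&=-h(d\,\bu\bu^\top-\E\bu\bu^\top)+O(h^2\eps),\\
\Delta g&=-h(d\,s\bu-\E s\bu)+O(h^2\eps),\\
\Delta\sr&=h(d\,s^2-\E s^2)+O(h^2\eps),
\end{aligned}
\end{equation}
where the first error is in trace norm. Here $\|\E\bu\bu^\top\|_F+\|\E s\bu\|\le C\eps$ and $d=1-hXd=1+O(\eps)$. Also $\|\Delta G\|_F+\|\Delta g\|\le C|h|\zeta$.

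\emph{Step 3: the drifts.} For an increment $Y$ and a predictable $m$, write $Y\simeq m$ if $Y=hQ+h^2Z$ on $\cG$, where
\begin{equation}\label{simeq}
\E Q=0,\quad \E Q^2\le C\eps^2,\quad |Q|\le C\zeta,\quad |Z|\mathbf 1_\cG\le C\zeta^2,\quad \E Z\mathbf 1_\cG=m+O(\eps).
\end{equation}
Terms of size $O(h^2\eps\zeta^2)$ are $\simeq0$. This includes all bounded multilinear expressions with three or more factors $\Delta G$ or $\Delta g$. By \eqref{tail}, the factors $d$, $d'$ and $\mathbf 1_\cG$ can be removed from the expectation of a variable bounded by $C\zeta^2$, at a cost $O(\eps)$.

If $|\mathsf q|\le C\zeta$ and $\Var\mathsf q\le C\eps^2$, then
\[
-h(d\mathsf q-\E\mathsf q)=-h(\mathsf q-\E\mathsf q)+h^2dX\mathsf q\simeq e_\alpha\E\mathsf q .
\]
Let $a$ and $H$ be predictable, with $\|a\|,\|H\|\le C$. Assumption~\ref{A1} gives $\E(s\,a^\top\bu)^2\le C\eps^2$ and $\Var(\bu^\top H\bu')\le\nu\|\bar GH\bar G'\|_F^2\le C\eps^2$. So \eqref{inc} yields
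\begin{align}
a^\top\Delta g&\simeq0,\label{R1}\\
\tr(H\Delta G)&\simeq e_\alpha\tr(HGP_\alpha G),\label{R2}\\
\Delta g^\top H\Delta g'=h^2\{dd'ss'\,\bu^\top H\bu'+O(\eps\zeta)\}&\simeq\langle f_\alpha,f'_\alpha\rangle\tr(W_\alpha GHG'W'_\alpha).\label{R3}
\end{align}
The two probes may coincide. If $\|H\|_F\le C$, the traces on the right are $O(\eps)$, and the increments in \eqref{R2} and \eqref{R3} are $\simeq0$.

Put $U_t=h(s^2\mathbf 1_\cG-\E s^2\mathbf 1_\cG)$, using the event $\cG$ of the single probe. We claim that
\begin{gather}
\Delta e_\beta\simeq\sK_{\beta\alpha}e_\alpha,\qquad
\Delta\sK_{\beta\beta'}\simeq\sK_{\beta\alpha}\sK_{\alpha\beta'},\qquad
\Delta\Phi\simeq O(\Phi),\label{D1}\\
\Delta\langle f_\beta,f'_\beta\rangle\simeq\tr(W_\alpha GW_\beta W'_\beta G'W'_\alpha)\,\langle f_\alpha,f'_\alpha\rangle,\label{D2}\\
\Delta\kappa_\beta(f_\beta,f_\beta,f'_\beta,f'_\beta)\simeq0,\qquad \Delta\Psi_\beta\simeq0,\label{D3}\\
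\Delta\sr-U_t\simeq-e_\alpha\|f_\alpha\|^2-\Psi_\alpha,\qquad \eps U_t\simeq0,\label{D4}\\
\eps\big\{\Delta\log|\det M_{J^c}|-(b_t-1-\log b_t)\big\}\simeq0 .\label{D5}
\end{gather}

The first relation in \eqref{D1} is \eqref{R2} with $H=P_\beta$. In $\Delta\sK_{\beta\beta'}$, the linear term $2\tr(P_\beta GP_{\beta'}\Delta G)$ is $\simeq0$ by \eqref{R2}. The quadratic term is
\[
h^2\{d^2(\bu^\top P_\beta\bu)(\bu^\top P_{\beta'}\bu)+O(\eps\zeta)\}\simeq\sK_{\beta\alpha}\sK_{\alpha\beta'},
\]
because each quadratic form has variance $O(\eps^2)$. For $\Phi$, expansion of the fourth power and H\"older's inequality for Schatten norms give
\begin{align*}
\tr\bar G^4-\tr G^4&=4h\,\E\,\xi^\top\bar G^5\xi+O(h^2\eps^6),\\
\tr G_t^4-\tr\bar G^4&=-4hd\,\xi^\top\bar G^5\xi+O(h^2\|\bu\|^2\|\bar G\bu\|^2+h^4\|\bu\|^8).
\end{align*}
By \eqref{dom}, $|\xi^\top\bar G^5\xi|\le C\eps^5\zeta$ and $\|\bu\|^2\|\bar G\bu\|^2\le C\eps^4\Phi\zeta^2$. On $\cG$ we also have $h^2\|\bu\|^8\le C(h^2+\eps^8h^2\zeta^4)\le C\eps^6\zeta^2$. Division by $\eps^4$ completes \eqref{D1}.

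Relation \eqref{D2} follows from \eqref{R1} and \eqref{R3}. For \eqref{D3}, expand multilinearly. As $\cK_\beta$ is bounded, the linear terms and the terms quadratic in $\Delta g,\Delta g'$ are covered by \eqref{R1}--\eqref{R3} with $\|H\|_F\le C$. The only other term of degree at most two is the one in $\Delta\Psi_\beta$ with one factor $\Delta g$ and one factor $\Delta G$. It equals
\[
2h^2\{d^2s\,\kappa_\beta(f_\beta,\Gamma\by_t,\Gamma\by_t,\Gamma\by_t)+O(\eps\zeta)\},\qquad \Gamma=W_\beta\bar GW_\alpha ,
\]
and $|s|\,\|\Gamma\by_t\|^3\le C\zeta^2$. Take a singular value decomposition $\Gamma=\sum_a\varpi_ar_al_a^\top$, and put $\bar f=W_\alpha\bar g$. Splitting fourth moments into cumulants and pairings gives
\begin{align*}
\E\,s\,\kappa_\beta(f_\beta,\Gamma\by_t,\Gamma\by_t,\Gamma\by_t)
={}&\sum_{a,b,c}\varpi_a\varpi_b\varpi_c\,\kappa_\beta(f_\beta,r_a,r_b,r_c)\,\kappa_\alpha(\bar f,l_a,l_b,l_c)\\
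&+3\big\langle\cK_\beta\{f_\beta(\Gamma\bar f)^\top\},\Gamma\Gamma^\top\big\rangle .
\end{align*}
The last term is $O(\eps)$. In the sum, use $3\varpi_a\varpi_b\varpi_c\le\varpi_a^3+\varpi_b^3+\varpi_c^3$. For fixed $a$, each cumulant has a bounded sum of squares over $(b,c)$. By Cauchy--Schwarz the sum is at most $C\sum_a\varpi_a^3\le C\|\Gamma\|\,\|\Gamma\|_F^2\le C\eps$ in absolute value. This proves \eqref{D3}.

By \eqref{tail}, $|h|\E s^2\mathbf 1_{\cG^c}\le Ch^2\eps^{-1}\E\zeta^2\mathbf 1_{\cG^c}\le Ch^2\eps$. So $\Delta\sr-U_t=-h^2\{dXs^2+O(\eps)\}$ on $\cG$. With $H=W_\alpha\bar GW_\alpha$,
\[
\E Xs^2=\E X\,\|\bar f\|^2+2\bar f^\top H\bar f+\langle\cK_\alpha(\bar f\bar f^\top),H\rangle=e_\alpha\|f_\alpha\|^2+\Psi_\alpha+O(\eps).
\]
This gives the first relation in \eqref{D4}, and the second is immediate. Finally, the determinant of the block is multiplied by $\det(\bI-hGP_\alpha)(1+hX)/b_t$. The logarithm of this factor is $b_t-1-\log b_t+h(X-\E X)+O(h^2\zeta^2)$, which gives \eqref{D5}.

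\emph{Step 4: regularity persists.} Let $t_*$ be the first time at which, for some probe, $\cG$ fails or the probe is not regular. Set $t_*=\infty$ if there is none, and $U_t=0$ for $t>t_*$. By \eqref{tail}, the probability that some $\cG$ fails at a time $t\le t_*$ is at most $Ck\eps^{-2}\ell(\eps\sqrt N)$.

If $Y_t\simeq m_t$, then \eqref{tail} and \eqref{simeq} give, conditionally on the past,
\[
|Y_t|\mathbf 1_\cG\le C\eps,\qquad \E Y_t^2\mathbf 1_\cG\le C\eps^2h_t^2,\qquad \E Y_t\mathbf 1_\cG=h_t^2\{m_t+O(\eps)\}.
\]
For the last relation we used $|h\,\E Q\mathbf 1_{\cG^c}|\le Ch^2\eps^{-1}\E\zeta^2\mathbf 1_{\cG^c}$. Freedman's inequality \cite{Freedman} says that a martingale starting at zero, with increments bounded by $a$ and predictable variation at most $b$, ever leaves $[-y,y]$ with probability at most $2\exp\{-y^2/(2b+2ay)\}$. Apply it to the centered sums of $Y_t\mathbf 1_\cG$, stopped at $t_*$, with $y=C\eps L$. The probability is at most $2e^{-3L}$ for each of the $O(k^2)$ relations \eqref{D1}--\eqref{D5}. So, with probability at least $1-C\mathcal E$, no $\cG$ fails up to $t_*$ and all these relations satisfy
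\begin{equation}\label{summed}
\sum_{t'\le t}Y_{t'}=\sum_{t'\le t}h_{t'}^2m_{t'}+O(\eps L)\qquad\text{for all }t\le\min(t_*,T+n).
\end{equation}
We work on this event.

Let $\Theta_t$ be the diagonal $2\times2$ matrix of the fractions of the two samples used by time $t$. Let $\mathbf c=(c_1,c_2)^\top$ hold the values of the diagonals of $P_1,P_2$ on $J$. Put
\[
K^{(t)}=\{\bI-K(w)\Theta_t\}^{-1}K(w),\qquad m^{(t)}=\{\bI-K(w)\Theta_t\}^{-1}\mathbf c .
\]
By Lemma~\ref{det} both have norm at most $2/\tau$. The resolvent identity gives
\[
K^{(t)}_{\beta\beta'}-K^{(t-1)}_{\beta\beta'}=h_t^2K^{(t)}_{\beta\alpha}K^{(t-1)}_{\alpha\beta'},\qquad
m^{(t)}_\beta-m^{(t-1)}_\beta=h_t^2K^{(t)}_{\beta\alpha}m^{(t-1)}_\alpha .
\]
Replacing $K^{(t)}$ by $K^{(t-1)}$ on the right costs $O(h_t^4)$. The trace in \eqref{D2} is bounded, and it equals $\sK_{\beta\alpha}$ if the probes share $(J,x)$. Apply the discrete Gronwall inequality to \eqref{summed}, recalling that $\sum_th_t^2=2$. For $t\le\min(t_*,T+n)$, up to errors $O(\eps L)$,
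\begin{equation}\label{solved}
e_\beta=0,\qquad \Phi=0,\qquad \sK=K^{(t)},\qquad \langle f_\beta,f'_\beta\rangle=\langle v,v'\rangle m^{(t)}_\beta ,
\end{equation}
and the processes in \eqref{D3} equal their initial values. The last identity in \eqref{solved} holds for probes sharing $(J,x)$. It also holds for probes with different $J$, since \eqref{D2} is then a homogeneous linear system started at zero.

In particular, $\|G_t\|_F^2$ and $\|g_t\|^2$ are at most $4/\tau+O(\eps L)$. Since $\eps L$ is small and the inertia is preserved, all probes would be regular at a finite $t_*$. Hence $t_*=\infty$.

\emph{Step 5: conclusion.} Regularity at time $T+n$ gives (i). At time zero, $\sr=-x\{1+O(\eps)\}$, so \eqref{D4} gives (ii). Since $\sum_t(b_t-1)=-|J^c|$, relations \eqref{D5} and \eqref{Mw} give (iii).

For $x=0$, put $\Xi_v=\sum_tU_t$. In this case $\mathbf c=\ba/\omega$, and for $j\notin J$,
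\[
(P_1G_0)_{jj}=\frac{\lambda_j}{\sqrt T(\lambda_j-\lambda)},\qquad (P_2G_0)_{jj}=\frac{\lambda}{\sqrt n(\lambda_j-\lambda)} .
\]
So the initial value of the bounded process $-\Psi_1-\Psi_2$ is $\mu(v)/\omega$. Part (iv) now follows from \eqref{D3}, \eqref{D4} and \eqref{solved}. \quad$\square$

\begin{lemma}\label{gauss}
Let $\Xi$ be the vector constructed above and $k'\le Ck$ its dimension. There is a centered Gaussian vector $\Xi^*$ with covariances $\Omega(v,v')/\omega^2$. For a rectangle $\mathcal R$, let $\mathcal R^-$ be obtained by moving each face inward by $\eps^{1/4}\log(4k')$. Then
\[
\Pr(\Xi\in\mathcal R^-)\le\Pr(\Xi^*\in\mathcal R)+C\mathcal E,\qquad
\Pr(\Xi^*\in\mathcal R^-)\le\Pr(\Xi\in\mathcal R)+C\mathcal E .
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{gauss}.}
Regard $U_t$ as a vector indexed by the probes with $x=0$. These vectors are martingale differences with $\|U_t\|_\infty\le C\eps$. For $t\le t_*$, \eqref{tail} shows that the conditional covariance of two coordinates is
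\[
h_t^2\{\Cov(s^2,s'^2)+O(\eps)\}=h_t^2\{2\langle f_\alpha,f'_\alpha\rangle^2+\kappa_\alpha(f_\alpha,f_\alpha,f'_\alpha,f'_\alpha)+O(\eps)\}.
\]
Define the bounded deterministic array
\[
V_t(v,v')=2\langle v,v'\rangle^2m^{(t)}_\alpha m^{(t-1)}_\alpha+c_\alpha^2\,\kappa_\alpha(v,v,v',v').
\]
Let $\mathcal B_t$ be the predictable event that the conditional covariance matrix of $U_t$ is entrywise within $C\eps Lh_t^2$ of $h_t^2V_t$. By Step~4 above, all $\mathcal B_t$ hold with probability at least $1-C\mathcal E$.

Since $K$ has nonnegative entries, the Neumann series gives $m_\alpha^{(t)}\ge c_\alpha$. Thus $V_t$ is the covariance matrix of the variables $c_\alpha(v^\top\by_t)^2$ plus a positive semidefinite block diagonal matrix. The resolvent identity shows that $h_t^2m_\alpha^{(t)}m_\alpha^{(t-1)}$ is the increment of $\mathbf c^\top\Theta_t(\bI-K\Theta_t)^{-1}\mathbf c$. By \eqref{gammarho}, therefore, $\sum_th_t^2V_t=\Omega/\omega^2$. Take independent vectors $U_t^*\sim\mathcal N(0,h_t^2V_t)$, independent of the data, and put $\Xi^*=\sum_tU_t^*$. Let $\tilde U_t=U_t$ on $\mathcal B_t$ and $\tilde U_t=U_t^*$ otherwise. Then $\sum_t\tilde U_t=\Xi$ with probability at least $1-C\mathcal E$.

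Let the sides of $\mathcal R$ have endpoints $a_j\le b_j$, and put $\vartheta=\eps^{-1/4}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
\[
\pi_j(x)=e^{\vartheta(x_j-b_j)}+e^{\vartheta(a_j-x_j)},\qquad S(x)=\sum_j\pi_j(x),\qquad \phi=\chi\circ S .
\]
Then $\mathbf 1_{\mathcal R^-}\le\phi\le\mathbf 1_{\mathcal R}$. The chain rule and H\"older's inequality give
\[
\sum_{j,l}|\partial_j\partial_l\phi|\le C\vartheta^2,\qquad
|\nabla^3\phi(x)[y,y,y]|\le C\vartheta^3\,\mathbf 1\{S(x)\le1\}\sum_j\pi_j(x)|y_j|^3 .
\]
Replace $\tilde U_t$ by $U_t^*$ one index at a time, expanding $\phi$ about $x=\sum_{t'<t}\tilde U_{t'}+\sum_{t'>t}U^*_{t'}$. Condition on the first $t-1$ observations and on the $U^*_{t'}$ with $t'\ne t$. Off $\mathcal B_t$ nothing changes. On $\mathcal B_t$ the first-order terms have mean zero, and the second-order terms differ in mean by at most $C\vartheta^2\eps Lh_t^2$.

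Because $\vartheta\|U_t\|_\infty\le1$, each $\pi_j$ changes by a factor at most $e$ between $x$ and $x+U_t$. So the remainder for $U_t$ has absolute mean at most
\[
C\vartheta^3\,\mathbf 1\{S(x)\le e\}\sum_j\pi_j(x)\,\E|U_{t,j}|^3\le C\vartheta^3\eps h_t^2 .
\]
The remainder for $U^*_t$ has absolute mean at most $C\vartheta^3\E\|U_t^*\|_\infty^3\le C\vartheta^3|h_t|^3L^{3/2}$. Summing over $t$ gives
\[
\Big|\E\phi\Big(\sum_t\tilde U_t\Big)-\E\phi(\Xi^*)\Big|\le C(\eps^{1/2}L+\eps^{1/4}+\eps^{9/4}L^{3/2})\le C\mathcal E .
\]
Both inequalities follow. \quad$\square$

\end{document}
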